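# Optimal Control of Variational Inequalities with a Gradient Constraint: a Counterexample to Conical Differentiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the variational inequality with the constraint $|\nabla y|\le 1$ in $H^1_0(\Omega)$, $\Omega\subset\mathbb R^d$. We construct a load with a $C^\infty$ solution at which the solution map has no directional derivative, even in the sense of distributions. The load belongs to $L^p$ for every $p<\infty$ if $d\ge3$, and for every $p<2$ if $d=2$. Within the family of loads considered, boundedness restores differentiability on smooth convex domains. The same construction shows that the optimality system of Bergounioux and Dietrich cannot in general be extended to the critical cone, even if the natural curvature term is added.

**Keywords:** Variational Inequalities, Optimal Control, Elastoplastic Torsion, Conical Derivative.

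**AMS subject classification.** 49J40, 49K20, 49K40

## 1. Introduction

This paper concerns the limits of first-order theory for control problems governed by a variational inequality on a convex set $K$. For the obstacle problem, Mignot [14] and Haraux [9] proved that the solution map $S$ has a conical (one-sided directional) derivative. Mignot and Puel [15] deduced an optimality system whose adjoint inequality holds on the whole critical cone.

After Shi [18] and Liu and Rubio [13], Bergounioux and Dietrich [1] treated an arbitrary closed convex set, by penalizing a regularized dual functional $h_\alpha$. They need no derivative of $S$. In return, even their "strong variant" uses only the critical directions that point into $K$. They note this loss in [1, §5.3] and attribute it to the generality of their method. We ask whether a better method could recover the missing directions, once the curvature of $K$ is taken into account.

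Kruskal [12] and Shapiro [17] designed convex sets whose projections have no conical derivative. In general, this derivative exists exactly when the indicator of $K$ is twice epi-differentiable (Do [7], Christof and Wachsmuth [4]; see also [3]). For the classical curved constraints one expects a derivative in which the plastic multiplier appears as a weight. Herzog, Meyer and Wachsmuth [10] established this for static plasticity with hardening. Hintermüller and Surowiec [11] studied such formulas, and the resulting stationarity conditions, for the elastoplastic torsion set
$$K=\{y\in H^1_0(\Omega)\mid |\nabla y|\le1\ \text{a.e.}\}.$$
We know of no published example in which the conical derivative fails to exist for this set.

Put $p_d=2$ if $d=2$ and $p_d=\infty$ if $d\ge3$. We fix one state $y^*\in K\cap C_c^\infty(\Omega)$ and a family of loads producing it, and we prove the following.

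- At some load lying in every $L^p$, $p<p_d$, the map $S$ has no derivative in a certain $C_c^\infty$ direction (Theorem 4.1). For $d\ge4$ the load can be taken in any prescribed Orlicz class (Proposition 4.1).
- If $\Omega$ is smooth and convex, $S$ has the expected derivative at every bounded load of the family (Theorem 4.2). So for $d\ge3$ the exponent is optimal within the family.
- For another load in every $L^p$, $p<p_d$, there are control problems in which the system of [1] holds, but its extension fails at a critical direction on which the curvature term vanishes (Theorem 5.1). This happens without control constraints for a convex $C^1$ cost, and with convex control constraints for a tracking cost.

We do not treat planar loads in $L^p$ with $2\le p<\infty$, nor bounded loads outside the family.

The construction places the plastic multiplier on chains of short, staggered bars. Under very small displacements the bars slide past each other almost freely. Under larger ones the Lipschitz constraint locks them into a rigid rod. Three ideas are borrowed: the separation of scales is in the spirit of [17], the use of many thin tubes of logarithmic capacity goes back to Cioranescu and Murat [5], and the resulting gap resembles the Lavrentiev gaps of Zhikov [19].

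Section 2 fixes the data, and Section 3 builds the chains. Section 4 deals with differentiability and Section 5 with optimal control.

## 2. Setting the problem

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded and open. We equip $V=H^1_0(\Omega)$ with the product $(y,z)=\int\nabla y\cdot\nabla z$ and its norm $\|\cdot\|$. The norm of $V'$ is $\|\cdot\|_*$, and $\Lambda=-\Delta$ is the duality map. For a load $f\in V'$, the function $y=S(f)=P_K(\Lambda^{-1}f)$ is the solution of
$$y\in K,\qquad\langle\Lambda y-f,z-y\rangle\ge0\quad\forall z\in K .$$
The control problem is
$$(\mathcal P)\qquad \min J(y,v),\qquad y=S(f+v),\quad v\in U_{ad}\subset L^2(\Omega).$$
This is the problem of [1] with $T(y,v)=\Lambda y-f-v$, which is strongly monotone in $y$ and compact in $v$. Below, $C$ denotes constants depending only on $d$.

### 2.1. The state and the loads

Write $x=(s,x')$ with $x'=(x_2,\dots,x_d)$, and set $Q=(-1,2)^d$, $Q_0=[-\frac12,\frac32]^d$.

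Choose $\eta\in C_c^\infty(\mathbb R)$ with $\eta(s)=s$ on $[-1,2]$ and $-1<\eta'\le1$. Choose $\rho\in C_c^\infty(\mathbb R^{d-1};[0,1])$, equal to $1$ on $[-1,2]^{d-1}$, with
$$\|\eta\|_\infty^2|\nabla\rho|^2\le\tfrac12(1-\rho^2).$$
A large dilation of any smooth cut-off $\rho_0$ will do. Indeed $1-\rho_0\ge0$ has bounded Hessian, so $|\nabla\rho_0|^2$ is bounded by a multiple of $1-\rho_0$.

Let $\eta$ and $\rho$ be supported in $[-R,R]$ and $[-R,R]^{d-1}$. We assume that $\Omega\supset[-R-1,R+1]^d$. This is only a choice of origin and units, since $y\mapsto ry(\cdot/r)$ preserves the constraint. Define
$$y^*(x)=\eta(s)\rho(x').$$
Then $|\nabla y^*|^2\le\eta'^2\rho^2+\frac12(1-\rho^2)\le1$. Hence $y^*\in K$, $y^*=s$ on $Q$, and
$$\nabla y^*=e_1\quad\text{wherever }|\nabla y^*|=1. \tag{2.1}$$

We call $\lambda\in L^2(\Omega)$ *admissible* if $\lambda\ge0$ and $\lambda=0$ outside $Q_0$. Our family of loads is
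$$f=\Lambda y^*+\xi,\qquad \xi=-\operatorname{div}(\lambda\nabla y^*)=-\partial_s\lambda,\qquad\lambda\text{ admissible}.$$

**LEMMA 2.1.** *For $y\in K$, the function $u=y^*-y$ satisfies*
$$\partial_su\ge\tfrac12|\nabla u|^2\quad\text{a.e. in }Q. \tag{2.2}$$
*We have $S(f)=y^*$. If $g\in V'$ and $u=y^*-S(f+g)$, then*
$$\|u\|\le\|g\|_*,\qquad 0\le\langle\xi,u\rangle\le\|g\|_*^2. \tag{2.3}$$

*Proof.* Inequality (2.2) is $|e_1-\nabla u|^2\le1$. It gives $\langle\xi,y^*-y\rangle=\int\lambda\,\partial_su\ge0$ for all $y\in K$, that is, $S(f)=y^*$. Testing the inequality for $S(f+g)$ with $y^*$ gives $\|u\|^2+\langle\xi,u\rangle\le-\langle g,u\rangle$, and (2.3) follows. ■

For $t>0$, the difference quotient $z_t=z_t(g)=(S(f+tg)-y^*)/t$ is the minimizer of
$$\tfrac12\|z\|^2-\langle g,z\rangle-\tfrac1t\langle\xi,z\rangle\qquad\text{subject to } y^*+tz\in K. \tag{2.4}$$

### 2.2. The expected derivative and the optimality systems

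The critical cone is $\mathcal C=\overline{\mathbb R_+(K-y^*)}\cap\xi^\perp$. The expected limit of $z_t(g)$ is the unique minimizer $\hat z(g)$ over $\mathcal C$ of
$$\mathcal E_g(z)=\tfrac12\int(1+\lambda)|\nabla z|^2-\langle g,z\rangle .$$

Suppose that $(y^*,0)$ solves $(\mathcal P)$, and write $J'_y,J'_v$ for the derivatives of $J$ at this point. The strong variant [1, Corollary 4.1] is the following system for $q\in V$:
$$(J'_v+q,v)_{L^2}\ge0\quad\forall v\in U_{ad}, \tag{2.5a}$$
$$\langle\xi,q\rangle=0, \tag{2.5b}$$
$$\langle J'_y,z\rangle-(q,z)\ge0\quad\forall z\in(K-y^*)\cap\xi^\perp. \tag{2.5c}$$
A system of Mignot–Puel type would replace (2.5c) by
$$\langle J'_y,z\rangle-\int(1+\lambda)\nabla q\cdot\nabla z\ge0 \tag{2.6}$$
for all $z\in\mathcal C$ for which the integral exists. This extends (2.5c), because (2.2) gives $\lambda\nabla z=0$ for $z\in(K-y^*)\cap\xi^\perp$.

## 3. The chains of bars

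### 3.1. Construction

For $j\ge10$ let $\delta_j=4^{-j}$. We define a cross-section $D_j\subset\mathbb R^{d-1}$ and an integer $L_j$ as follows.

- If $d=2$: $D_j=[8\delta_j,9\delta_j]$ and $L_j=j\,2^{j+1}$.
- If $d\ge3$: $D_j=[8\delta_j,9\delta_j]\times\bigcup_{k=0}^{j^4-1}[kj^{-4},kj^{-4}+\delta_j]\times[0,1]^{d-3}$ and $L_j=2j^3$.

Put $\ell_j=1/L_j$ and $r_j=\delta_j^2L_j^2$. In both cases $L_j$ is even, the $\delta_j$-neighbourhood of $D_j$ has measure at most $3^{d-1}|D_j|$, and
$$|D_j|=\frac{r_j}{4j^2},\qquad r_j\le1,\qquad (j+1)^2r_{j+1}\le\tfrac12\,j^2r_j. \tag{3.1}$$

Let $D_j^i=D_j$ for even $i$, and $D_j^i=D_j+3\delta_je_2$ for odd $i$. Let $\beta(\sigma)=\min\{1,(4-5|\sigma|)^+\}$, which equals $1$ for $|\sigma|\le\frac35$ and $0$ for $|\sigma|\ge\frac45$. Set
$$\lambda_j(s,x')=4j^4\sum_{i=0}^{L_j}\beta(L_js-i)\,\mathbf 1_{D_j^i}(x').$$
The supports of the terms are the *bars*. They are pairwise disjoint, and their total measure is at most $2|D_j|$. Therefore
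$$0\le\lambda_j\le4j^4,\qquad|\partial_s\lambda_j|\le20j^4L_j,\qquad\int\lambda_j\le2j^2r_j. \tag{3.2}$$

Given $j_0\ge10$ and an infinite set $I\subset\{j_0,j_0+1,\dots\}$, we take
$$\lambda=\sum_{j\in I}\lambda_j .$$
Since $|D_j|$ decays exponentially, $\lambda$ lies in every $L^p$, $p<\infty$, and is admissible. Moreover
$$\|\partial_s\lambda_j\|_{L^p}\le20j^4L_j(2|D_j|)^{1/p}.$$
For $d\ge3$ the right-hand side is summable for every $p<\infty$. For $d=2$ it is at most $80j^52^{(1-2/p)j}$. Hence
$$f\in L^p(\Omega)\quad\text{for all }1\le p<p_d. \tag{3.3}$$

### 3.2. The chains slide under small displacements

Let $\gamma$ be the odd function with $\gamma(\sigma)=\min\{\sigma,4(1-\sigma)^+\}$ for $\sigma\ge0$. Define
$$\chi_j^i(x')=1-\min\Big\{1,\frac{\operatorname{dist}(x',D_j^i)}{\delta_j}\Big\}^2,\qquad
\psi_j(s,x')=\ell_j\sum_{i=0}^{L_j}\gamma(L_js-i)\,\chi_j^i(x').$$
The terms of $\psi_j$ are supported in $Q_0\cap\{7\delta_j\le x_2\le13\delta_j\}$. As $i$ and $j$ vary, their supports overlap only in null sets. For $k\in I$ put
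$$w_k=-y^*+\sum_{j\in I,\ j\le k}\psi_j .$$

**LEMMA 3.1.** *We have $\|w_k+y^*\|^2\le C/j_0$, and*
$$y^*+tw_k\in K\quad\text{for }0\le t\le r_k/5,\qquad -\langle\xi,w_k\rangle\le2\sum_{j\in I,\ j>k}j^2r_j .$$
*The sequence $w_k$ converges in $V$ to some $w\in\mathcal C$ with $\lambda\nabla w=0$ a.e.*

*Proof.* Each $\chi=\chi^i_j$ satisfies $|\nabla\chi|^2\le4\delta_j^{-2}(1-\chi)$, while $|\gamma|\le1$ and $-4\le\gamma'\le1$. So $|\nabla\psi_j|^2\le16+4/r_j\le20/r_j$. The support of $\psi_j$ has measure at most $3^d|D_j|$, and (3.1) gives $\|\psi_j\|^2\le C/j^2$. The $\psi_j$ are orthogonal in $V$, which proves the first bound and the convergence.

Outside the supports of the $\psi_j$ with $j\le k$, we have $|\nabla(y^*+tw_k)|\le1-t$. On the support of one term of such a $\psi_j$,
$$\nabla(y^*+tw_k)=(1-ta)e_1+t\ell_j\gamma\nabla\chi,\qquad a=1-\gamma'\chi\in[1-\chi,5].$$
Since $r_k\le r_j\le1$, it follows for $t\le r_k/5$ that
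$$|\nabla(y^*+tw_k)|^2\le1-2ta+5t^2a+4t^2a/r_j\le1-ta\,(2-9t/r_j)\le1 .$$

If $j\le k$, then $w_k=-i\ell_j$ on the $i$-th bar of $\lambda_j$. If $j>k$, then $w_k=-s$ there. With (3.2), this gives the bound on $\langle\xi,w_k\rangle=\int\lambda\,\partial_sw_k$. It also shows that $w$ is constant on every bar. Hence $\lambda\nabla w=0$, $\langle\xi,w\rangle=0$ and $w\in\mathcal C$. ■

### 3.3. The chains lock under larger displacements

Let $\phi(s)=4\min\{s,1-s\}$. For $z\in V$ and $x'\in(-1,2)^{d-1}$ put
$$Z(x')=\int_0^1\phi\,\partial_sz\,ds=-\int_0^1\phi'z\,ds .$$
Then $\|Z\|_{H^1}\le C\|z\|$. Define $G_j,G\in V'$ by
$$G_j(z)=\frac1{|D_j|}\int_{D_j}Z\,dx',\qquad G(z)=\int_{[0,1]^{d-2}}Z(0,x_3,\dots,x_d)\,dx_3\cdots dx_d .$$
Here $G$ uses the trace of $Z$, and $G(z)=Z(0)$ if $d=2$. Each $\psi_j$ vanishes near $\{x_2=0\}$, so
$$G(y^*)=1,\qquad G(w)=-1. \tag{3.4}$$

**LEMMA 3.2.** $\|G_j-G\|_*\le C/j$.

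*Proof.* If $d=2$, then $|G_j(z)-G(z)|\le(9\delta_j)^{1/2}\|Z'\|_{L^2}$.

If $d\ge3$, averaging in $x_4,\dots,x_d$ reduces the proof to $d=3$. Let $N=j^4$. The $k$-th square of $D_j$ lies in $B_k=[0,\frac1N]\times[\frac kN,\frac{k+1}N]$. We can pass from it to $B_k$ in at most $2j$ steps through nested squares, at most doubling the side each time. By the planar Poincaré inequality, each step changes the mean of $Z$ by at most $C\|\nabla Z\|_{L^2(B_k)}$. The trace inequality gives the same bound for the difference between the means over $B_k$ and over its side $\{x_2=0\}$. Therefore
$$|G_j(z)-G(z)|\le\frac{Cj}N\sum_{k=0}^{N-1}\|\nabla Z\|_{L^2(B_k)}\le\frac{Cj}{\sqrt N}\|z\|=\frac Cj\|z\| .\qquad■$$

**LEMMA 3.3.** *Let $y\in K$, $u=y^*-y$ and $j\in I$. Then*
$$0\le G_j(u)\le\frac{2\langle\xi,u\rangle}{j^2r_j}+45\,r_j .$$
*In particular $G(u)\ge0$, and $G(u)=0$ if $\langle\xi,u\rangle=0$.*

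*Proof.* By (2.2), $u$ is nondecreasing in $s$ on $Q$, which gives the lower bound.

Fix $x'\in D_j$. Let $x'_i=x'$ for even $i$ and $x'_i=x'+3\delta_je_2$ for odd $i$, and let $s_i^\pm=(i\pm\frac35)\ell_j$. Consecutive intervals $[s_i^-,s_i^+]$ overlap, with $s_i^+-s_{i+1}^-=\ell_j/5$. Since $y$ is $1$-Lipschitz on $Q$,
$$u(s_{i+1}^-,x'_{i+1})-u(s_i^+,x'_i)=y(s_i^+,x'_i)-y(s_{i+1}^-,x'_{i+1})-\frac{\ell_j}5\le\sqrt{\frac{\ell_j^2}{25}+9\delta_j^2}-\frac{\ell_j}5\le\frac{45\,\delta_j^2}{2\ell_j}.$$
We add these $L_j$ inequalities. As $L_j$ is even, $x'_{L_j}=x'_0=x'$, and we obtain
$$u(1,x')-u(0,x')\le u(s_{L_j}^+,x')-u(s_0^-,x')\le\sum_{i=0}^{L_j}\int_{s_i^-}^{s_i^+}\partial_su(s,x'_i)\,ds+\frac{45}2r_j .$$
We have $\lambda=4j^4$ on the segments of integration, and $\lambda\,\partial_su\ge0$ a.e. So the mean of the sum over $x'\in D_j$ is at most
$$\frac{\langle\xi,u\rangle}{4j^4|D_j|}=\frac{\langle\xi,u\rangle}{j^2r_j}.$$
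The upper bound follows because $\phi\le2$. For the last assertion, let $j\to\infty$ in $I$ and use Lemma 3.2. ■

Put $t_j=jr_j$. Combining (2.3) with Lemmas 3.2 and 3.3, we get
$$0\le G\big(y^*-S(f+g)\big)\le C\,\frac{t_j}j\qquad\text{if } j\in I\text{ and }\|g\|_*\le t_j. \tag{3.5}$$

## 4. The conical derivative

### 4.1. The counterexample

**THEOREM 4.1.** *Let $0<\varepsilon<1$, let $j_0$ be large enough, and take $I=\{j_0,2j_0,4j_0,\dots\}$. Then $f\in L^p(\Omega)$ for all $p<p_d$, and $S(f)=y^*$. For $g=-\Lambda y^*-\theta\xi$ with $\theta\in\{0,1,2\}$,*
$$\limsup_{t\to0^+}G(z_t(g))=0,\qquad\liminf_{t\to0^+}G(z_t(g))\le-1+\varepsilon. \tag{4.1}$$
*In particular, $S$ has no directional derivative at $f$ in the direction $\Delta y^*\in C_c^\infty(\Omega)$, nor in the direction $-f$, even in the sense of distributions.*

*Proof.* The first assertions are (3.3) and Lemma 2.1.

*Locked scales.* By Lemma 3.3, $G(z_t)\le0$ for all $t$. Put $M=1+\|g\|_*$. For $j\in I$, (3.5) gives
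$$|G(z_t)|\le\frac{CM}j\qquad\text{for } \frac{t_j}{2M}\le t\le\frac{t_j}M. \tag{4.2}$$
This proves the first half of (4.1).

*Sliding scales.* By (2.4), $z_t$ attains
$$m(t)=\min\Big\{\|z+y^*\|^2-2\big(\tfrac1t-\theta\big)\langle\xi,z\rangle\ \Big|\ y^*+tz\in K\Big\}.$$
Since $\langle\xi,z_t\rangle\le0$, we have $\|z_t+y^*\|^2\le m(t)$ for $t\le\frac12$. By (3.4), this implies
$$|1+G(z_t)|^2\le\|G\|_*^2\,m(t). \tag{4.3}$$

Let $k\in I$. The next element of $I$ is $2k$, and (3.1) gives $\sum_{j\ge2k}j^2r_j\le2^{1-k}k^2r_k$. Using $w_k$ as a competitor, we obtain from Lemma 3.1
$$m(t)\le\frac C{j_0}+80\,k^22^{-k}\qquad\text{for }\frac{r_k}{10}\le t\le\frac{r_k}5. \tag{4.4}$$
Choose $j_0$ with $C\|G\|_*^2/j_0\le\varepsilon^2$. Then (4.3) and (4.4) prove the second half of (4.1).

Finally, $z_t$ is bounded in $V$. If it converged in distributions, it would converge weakly in $V$, contrary to (4.1). The two directions named in the statement correspond to $\theta=0$ and $\theta=1$. ■

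**REMARK 4.1.** For fixed $p<p_d$, the norm $\|\xi\|_{L^p}$ tends to $0$ as $j_0\to\infty$, while the oscillation in (4.1) does not shrink.

### 4.2. Optimality of the exponent

In dimension at least four, no Orlicz condition short of boundedness is sufficient.

**PROPOSITION 4.1.** *Let $d\ge4$, $0<\varepsilon<1$, and let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing. There is an admissible $\lambda$ such that $f\in L^2(\Omega)$, $\int_\Omega\Phi(|f|)<\infty$, and (4.1) holds.*

*Proof.* Take strictly increasing integers $n_j\ge j$. Put $\delta_j=4^{-n_j}$, $N_j=j2^{n_j}$, $L_j=2j^2$, and
$$D_j=[8\delta_j,9\delta_j]\times\Big(\bigcup_{k=0}^{N_j-1}\big[\tfrac k{N_j},\tfrac k{N_j}+\delta_j\big]\Big)^2\times[0,1]^{d-4}.$$
Then $|D_j|=j^2\delta_j^2$. Relations (3.1), the bound on the neighbourhood of $D_j$ and the disjointness of the supports all remain valid. So only Lemma 3.2 needs a new proof.

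We use nested cubes in $(x_2,x_3,x_4)$, ending with $N_j^2$ cubes $B$ of side $1/N_j$. A step from a cube of side $a$ changes the mean of $Z$ by at most $Ca^{-1/2}\|\nabla Z\|_{L^2(B)}$. Summing the geometric series and averaging over the cubes gives
$$\|G_j-G\|_*\le C\delta_j^{-1/2}/N_j=C/j .$$

Thus the proof of Theorem 4.1 applies. By (3.2), $|f|\le\|\Delta y^*\|_\infty+40j^6$ on the bars of $\lambda_j$, whose measure is at most $2j^2\delta_j^2$. Elsewhere $f=-\Delta y^*$. It suffices to let $n_j$ grow fast enough. ■

For bounded loads we use two known results, in which $\Omega$ is convex with smooth boundary.

**(A)** (Brezis and Stampacchia [2].) If $F\in L^p(\Omega)$ and $2\le p<\infty$, then $\|\Delta S(F)\|_{L^p}\le\|F\|_{L^p}$. Letting $p\to\infty$, the same holds for $p=\infty$.

**(B)** (The $L^\infty$ bound for transport densities [8, 6]; see [16, Chapter 4].) Let $F\in L^\infty(\Omega)$, and let $y$ maximize $\int Fy$ among all $1$-Lipschitz functions on $\Omega$. Then there is $\mu\ge0$ with $F=-\operatorname{div}(\mu\nabla y)$, $\mu(1-|\nabla y|)=0$ and $\|\mu\|_\infty\le c(\Omega)\|F\|_\infty$.

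**THEOREM 4.2.** *Let $\Omega$ be convex with smooth boundary, and let $\lambda$ be any admissible function for which $f\in L^\infty(\Omega)$. Then $z_t(g)\to\hat z(g)$ in $V$ as $t\to0^+$, for every $g\in V'$.*

*Proof.* Note that $\lambda\in L^\infty$, since $\partial_s\lambda\in L^\infty$. Both $z_t$ and $\hat z$ are $1$-Lipschitz in $g$, so we may assume $g\in L^\infty$. Put $y_t=S(f+tg)$ and $\xi_t=f+tg+\Delta y_t$.

*Step 1: the multipliers converge.* By (A), $\xi_t$ is bounded in $L^\infty$ and $y_t\to y^*$ in $C^1(\overline\Omega)$. For small $t$ we thus have $|\nabla y_t|\le\frac12$, hence $\xi_t=0$, outside the support of $y^*$.

Let $\zeta_0\in C_c^\infty(\Omega)$ equal $1$ near that support. For any $1$-Lipschitz $y$, the function $y_t+\tau\zeta_0(y-y_t)$ lies in $K$ for small $\tau>0$. So $\int\xi_t(y-y_t)\le0$, and (B) provides multipliers $\mu_t$ bounded in $L^\infty$.

A weak-$*$ cluster point $\mu$ satisfies $\mu(1-|\nabla y^*|)=0$ and $-\operatorname{div}(\mu\nabla y^*)=\xi$. By (2.1), $\partial_s(\mu-\lambda)=0$. As $\mu-\lambda$ has compact support, $\mu=\lambda$. Hence $\mu_t\to\lambda$ weakly-$*$.

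*Step 2: an energy bound.* Let $\mathcal C_0$ be the set of $z\in\xi^\perp$ such that, for some $c\ge0$,
$$\nabla y^*\cdot\nabla z\le c\,(1-|\nabla y^*|^2)\quad\text{a.e.} \tag{4.5}$$
The function $y_t$ minimizes over all of $V$ the convex functional
$$\tfrac12\|y\|^2-\langle f+tg,y\rangle+\tfrac12\int\mu_t(|\nabla y|^2-1),$$
whose last term vanishes at $y_t$. If $z\in\mathcal C_0$ and $2tc\le1$, then $|\nabla(y^*+tz)|^2-1\le t^2|\nabla z|^2$. We use (2.2) and then compare $y_t$ with $y^*+tz$:
$$\mathcal E_g(z_t)\le\tfrac12\|z_t\|^2-\langle g,z_t\rangle-\tfrac1t\langle\xi,z_t\rangle\le\tfrac12\int(1+\mu_t)|\nabla z|^2-\langle g,z\rangle .$$
By Step 1, $\limsup\mathcal E_g(z_t)\le\mathcal E_g(z)$ for every $z\in\mathcal C_0$.

*Step 3: $\mathcal C\subset\overline{\mathcal C_0}$.* Let $z\in\mathcal C$, and choose $b_k\in\mathbb R_+(K-y^*)$ with $u_k=z-b_k\to0$. Each $b_k$ satisfies (4.5), and consequently $\partial_sz\le0$ on $Q$.

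Take smooth cut-offs $\zeta_1(s)$, $\zeta_2(x')$, $\zeta_3(s)$ with values in $[0,1]$. We require that $\zeta_1\zeta_2$ is supported in $Q$ and equals $1$ on $Q_0$, and that $\zeta_3$ is supported in $(-R-1,R+1)$ and equals $1$ on $[-R,R]$. Put
$$\tilde b_k=b_k+\zeta_1\zeta_2u_k-\zeta_3\zeta_2\int_0^s|\zeta_1'(\sigma)\,u_k(\sigma,x')|\,d\sigma .$$
Then $\tilde b_k\to z$ in $V$. Also $\tilde b_k=z$ on $Q_0$, so $\tilde b_k\in\xi^\perp$. Where $\zeta_2\ne0$ we have $\nabla y^*=\eta'e_1$, and $\eta'\zeta_3'=0$ everywhere. Hence
$$\nabla y^*\cdot\nabla\tilde b_k=(1-\zeta_1\zeta_2)\nabla y^*\cdot\nabla b_k+\zeta_1\zeta_2\,\partial_sz+\zeta_2\big(\zeta_1'u_k-|\zeta_1'u_k|\big).$$
The last two terms are nonpositive, so $\tilde b_k\in\mathcal C_0$.

*Step 4: conclusion.* Steps 2 and 3 give $\limsup\mathcal E_g(z_t)\le\mathcal E_g(\hat z)$. By (2.3), $z_t$ is bounded and its weak cluster points lie in $\mathcal C$. Lower semicontinuity yields $z_t\rightharpoonup\hat z$ and $\mathcal E_g(z_t)\to\mathcal E_g(\hat z)$. The quadratic part of $\mathcal E_g$ defines an equivalent Hilbert norm, so the convergence is strong. ■

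## 5. Applications to optimal control

### 5.1. Comparison with the Bergounioux–Dietrich system

In this subsection we take all the chains: $I=\{10,11,12,\dots\}$. Then $t_j\le16\,t_{j+1}$ and $t_j\ge16^{-j}$. We apply (3.5) with $t_{j+1}<\|g\|_*\le t_j$, or (2.3) when $\|g\|_*>t_{10}$. This gives
$$0\le G\big(y^*-S(f+g)\big)\le\frac{C\,\|g\|_*}{\log(e+1/\|g\|_*)}\qquad\forall g\in V'\setminus\{0\}. \tag{5.1}$$
So $G$ vanishes on all weak limits of difference quotients, although $G(w)=-1$ for the critical direction $w$ of Lemma 3.1.

**THEOREM 5.1.** *For this load, which lies in every $L^p$ with $p<p_d$, there is a problem $(\mathcal P)$ of each of the following types:*

*(a) $U_{ad}=L^2(\Omega)$, and $J$ is convex, $C^1$ and bounded below;*

*(b) $U_{ad}$ is closed, convex and bounded, and $J(y,v)=\frac12\|y-y_d\|_{L^2}^2+\frac12\|v-v_d\|_{L^2}^2$ with $y_d\in C_c^\infty(\Omega)$, $v_d\in V$.*

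*In both, $(y^*,0)$ is the unique optimal solution and system (2.5) has a solution. However, every $q\in V$ satisfying (2.5a) violates (2.6) at $z=w$.*

*Proof.* Since $\lambda\nabla w=0$, the left-hand side of (2.6) at $w$ is $\langle J'_y,w\rangle-(q,w)$. By Lemma 3.3, $G$ vanishes on $(K-y^*)\cap\xi^\perp$.

**Case (a).** Take
$$J(y,v)=G(y)+\tfrac12\|y-y^*\|^2+\omega(\|v\|_{L^2}),\qquad\omega(r)=M\int_0^r\frac{d\tau}{\log(e+1/\tau)} .$$
The function $\omega$ is convex and $C^1$, with $\omega'(0)=0$ and $\omega(r)\ge Mr/(4\log(e+1/r))$. By (5.1) and the embedding $L^2\subset V'$, the pair $(y^*,0)$ is the unique solution when $M$ is large.

Here $J'_y=G$ and $J'_v=0$, so (2.5a) forces $q=0$. This $q$ solves (2.5), but $\langle J'_y,w\rangle-(q,w)=-1$.

**Case (b).** Put $\kappa=1/(8\|w\|)$. Choose $\tilde G\in C_c^\infty(\Omega)$ with
$$\|\tilde G-G\|_*\le\kappa,\qquad\langle\xi,\Lambda^{-1}(\tilde G-G)\rangle=0 .$$
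This is possible because a dense subspace of $V'$ meets every closed affine hyperplane in a dense subset of it. Take $y_d=y^*-\tilde G$, $v_d=-w/(2\|w\|^2)$ and
$$U_{ad}=\{v\in L^2(\Omega)\mid\ \|v\|_{L^2}\le\tau,\ \ \|w\|\,\|v\|_*\le2\langle v,w\rangle\}.$$
Then $J'_y=\tilde G$, $J'_v=-v_d$, and $(J'_v,v)_{L^2}\ge2\kappa\|v\|_*$ on $U_{ad}$.

By (5.1), we may fix $\tau>0$ so small that $u=y^*-S(f+v)$ satisfies $G(u)\le\kappa\|v\|_*$ for all $v\in U_{ad}$. Then $\langle\tilde G,u\rangle\le2\kappa\|v\|_*$, and
$$J(y^*-u,v)-J(y^*,0)\ge-\langle\tilde G,u\rangle+(J'_v,v)_{L^2}+\tfrac12\|v\|_{L^2}^2\ge\tfrac12\|v\|_{L^2}^2 .$$
So $(y^*,0)$ is the unique solution. The function $q=\Lambda^{-1}(\tilde G-G)$ has norm at most $\kappa$ and satisfies $J'_y-\Lambda q=G$. It therefore solves (2.5).

Now let $q\in V$ be any solution of (2.5a). The second inequality defining $U_{ad}$ is strict at $v=\Lambda w$, so $\Lambda w$ lies in the $V'$-closure of $\mathbb R_+U_{ad}$. As $J'_v+q\in V$, we obtain $\frac12+(q,w)\ge0$. Therefore
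$$\langle J'_y,w\rangle-(q,w)\le-1+\tfrac18+\tfrac12<0 .\qquad■$$

**REMARK 5.1.** In case (a) the multiplier is $q=0$. So no other correction term that is linear in $q$, and defined on $w$, can make the extended inequality true. In the generality of [1], the loss of test directions belongs to the problem, whatever the method.

### 5.2. The dual functional and the penalty method

We return to the load of Theorem 4.1 and take $\alpha=1$, which [1] allows for our $T$. The dual functional is
$$h_1(y,v)=\sup_{z\in K}\Big[\langle-T(y,v),z-y\rangle-\tfrac12\|z-y\|^2\Big].$$
It is of class $C^1$ by [1, Theorem 2.2]. The penalty method minimizes
$$J(y,v)+nh_1(y,v)+\tfrac12\|y-y^*\|^2+\tfrac12\|v\|_{L^2}^2$$
over $K\times U_{ad}$. From a minimizer $(y_n,v_n)$ it forms $p_n=n\big(P_K(y_n-\Lambda^{-1}T(y_n,v_n))-y_n\big)$. This sequence is bounded by [1, Theorem 4.2], and the multiplier is the weak limit of a subsequence. Our last result shows that $h_1$ need not have second-order expansions, and that the subsequence cannot be dispensed with.

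**COROLLARY 5.1.** *For the load of Theorem 4.1:*

*i. $t^{-2}h_1(y^*,t\Delta y^*)$ is bounded but has no limit as $t\to0^+$.*

*ii. If $U_{ad}=\{0\}$ and $J(y,v)=\frac12\|y\|^2$, the penalized problems have unique minimizers, and $p_n$ does not converge weakly.*

*Proof.* i. With $\theta=0$, we have $2t^{-2}h_1(y^*,t\Delta y^*)=\|y^*\|^2-m(t)$ and $0\le m(t)\le\|y^*\|^2$. By (4.2)–(4.4),
$$\liminf_{t\to0^+}m(t)\le\varepsilon^2\|G\|_*^{-2}<\|G\|_*^{-2}\le\limsup_{t\to0^+}m(t).$$

ii. Up to a constant, $h_1(y,0)=\frac12\|y-\Lambda^{-1}f\|^2$. So the unique minimizer is
$$y_n=P_K\Big(\frac{n\Lambda^{-1}f+y^*}{n+2}\Big)=S\Big(f+\frac g{n+2}\Big),\qquad g=-\Lambda y^*-2\xi .$$
Hence $p_n=n(y^*-y_n)=-\frac n{n+2}\,z_{1/(n+2)}(g)$. For large $j$ and $k$, each interval in (4.2) and (4.4) contains a number of the form $1/(n+2)$. Therefore $\liminf G(p_n)=0$ and $\limsup G(p_n)\ge1-\varepsilon$. ■
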